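# Sharp Error Asymptotics for the Simultaneous Decorrelation of Gaussian Matrix Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Han, Chen, Zhang and Yao decorrelates a $p\times q$ matrix time series of length $T$ by two eigenanalyses. In their simulation, the error of the column transformation hardly changes with the number of rows. We explain this for Gaussian series whose autocovariances are summable in spectral norm. The matrix being diagonalized concentrates around a biased target, and the bias preserves the segmentation. Suppose further that the latent entries are independent with random coefficients, that $p/\log T\to\infty$ and $q\le T^{1/2-\delta}$, and that regularity conditions met by the simulation design hold. Then the expected error is asymptotic to an explicit multiple of $(\sqrt q+1)/\sqrt T$, and the multiplier is of order one however fast $p$ grows. In the same setting, the eigenvectors can be grouped into uniformly consistent blocks of at most $k$ columns if and only if $T/q^{2+2/k}\to\infty$. Complete decorrelation therefore needs $T\gg q^4$. Under one more nondegeneracy condition, a single complex eigenanalysis achieves it throughout the range $q\le T^{1/2-\delta}$.

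*Keywords:* Decorrelation transformation; Eigenanalysis; Matrix time series; Nearly tied eigenvalues; Random coefficients.

## 1 Introduction

Consider a $p\times q$ matrix time series $X_t=BU_tA^\top$, where $U_t$ consists of submatrices that are uncorrelated at all lags. Han, Chen, Zhang and Yao (2021), henceforth HCZY, estimate the column transformation from the eigenvectors of a $q\times q$ matrix $\widehat W$. In their Example 1 they observe that its accuracy depends on $q$ but not on $p$. This is surprising. More rows bring more information on $A$, but they also bring more noise, since $\widehat W$ sums $p^2$ squared cross-covariance estimates at each lag.

Existing theory for such methods is of two kinds: (i) fixed-dimensional limit theory with distinct eigenvalues (Miettinen et al., 2012), and (ii) high-dimensional upper bounds in terms of a population eigen-gap (Chang, Guo and Yao, 2018; Gao, 2020; HCZY). See also Virta and Nordhausen (2017) for related tensor methods. Neither kind explains the observation. With weakly dependent rows the eigen-gap is $O(1/p)$, so the eigenspace bound of HCZY applies only when $T\gtrsim p^2q^2$.

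We ask what $\widehat W$ estimates when $p$ is large, and what the error of its eigenvectors actually is. For weakly dependent Gaussian series, its target is $W+(q/T)Q$ rather than the population matrix $W$, where $Q$ involves all lags. The bias can make the method consistent with $T$ fixed. It can also make it fail for $T\le pq$, even though $W$ has a relative eigen-gap of constant order.

With independent latent entries and randomly drawn coefficients, the spread of the target eigenvalues and the sampling noise both shrink like $p^{-1/2}$, so $p$ cancels. The error then comes from a few nearly tied eigenvalues. For $p\gg\log T$ and $q\le T^{1/2-\delta}$, under the regularity conditions of Section 3, we obtain the leading term of its mean and the thresholds $T\asymp q^{2+2/k}$. For $q^4=o(T)$ we also obtain a relation between its mean and variance that has no free parameter.

Some of the ideas have precedents. Noise in squared sample autocovariance matrices is studied for factor models by Li, Wang and Yao (2017). A random diagonal matrix plus weak Gaussian noise is the Rosenzweig–Porter model, whose localization threshold corresponds to $T\asymp q^2$; see Kravtsov et al. (2015), von Soosten and Warzel (2019) and Fyodorov, Shcherbina and Shcherbina (2026). Counting nearly tied pairs is a device from that area of physics (Levitov, 1990). Those theorems do not apply here, because our noise is a nonlinear statistic whose entries depend on each other and on the diagonal.

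Section 2 sets out the estimators and Section 3 states the results. Section 4 compares them with the simulation reported by HCZY. The proofs are in the supplementary material.

## 2 Methodology

### 2.1 Decorrelation by eigenanalysis

Let $A$ and $B$ be invertible, and put $Z_t=BU_t$. The columns of $Z_t$ fall into uncorrelated groups $G_1,\dots,G_{n_c}$. We treat the column transformation; the row transformation is handled by transposition.

Fix $\tau_0\ge1$ and let $T>\tau_0$. Sums over $\tau$ or $\tau'$ always run from $-\tau_0$ to $\tau_0$, and $m=2\tau_0+1$. Put $I_\tau=\{t:1\le t,t+\tau\le T\}$ and $T_\tau=T-|\tau|$. With $\widehat\Sigma_x=(pT)^{-1}\sum_tX_t^\top X_t$ and $Y_t=X_t\widehat\Sigma_x^{-1/2}$, HCZY use
$$
\widehat V_{\tau,i,j}=\frac1{T_\tau}\sum_{t\in I_\tau}Y_{t+\tau}^\top E_{ij}Y_t,\qquad
\widehat W=\frac1{p^2}\sum_\tau\sum_{i,j=1}^p\widehat V_{\tau,i,j}\widehat V_{\tau,i,j}^\top ,
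$$
where the $E_{ij}$ are the $p\times p$ matrix units. The columns of $\widehat A_*$ are orthonormal eigenvectors of $\widehat W$.

As in their simulation, we compare $\widehat A_*$ with the orthogonal matrix $A_*=\widehat\Sigma_x^{-1/2}A\widehat\Sigma_z^{1/2}$, where $\widehat\Sigma_z$ is computed from $Z_t$. Writing $(d_{ij})=\widehat A_*^\top A_*$, their error measure is
$$
D=\frac1{2q(\sqrt q-1)}\sum_{j=1}^q\Big(\frac1{\max_i|d_{ij}|}+\frac1{\max_i|d_{ji}|}-2\Big)\in[0,1].
$$

### 2.2 Normalization and the effective target

Let $\Sigma=\mathbb EZ_t^\top Z_t/p$ and $Z_t^\circ=Z_t\Sigma^{-1/2}$. Define $W$ like $\widehat W$, with $\mathbb E(Z_{t+\tau}^{\circ\top}E_{ij}Z_t^\circ)$ in place of $\widehat V_{\tau,i,j}$. Put
$$
\rho_h=\frac{\mathbb EZ_{t+h}^{\circ\top}Z_t^\circ}{p},\qquad r_h=\frac{\operatorname{tr}\rho_h}q,\qquad
\omega_h=\sum_\tau\frac{T(T_\tau-|h|)_+}{T_\tau^2},
$$
$$
W_T=W+\frac qTQ,\qquad Q=\sum_{h\in\mathbb Z}\omega_hr_h\rho_h .
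$$
The weights $\omega_h$ are bounded and tend to $m$ as $T\to\infty$.

**Proposition 1.** *(i) The matrix $\widehat W$ computed from $X_t$ is the conjugate by $A_*$ of that computed from $Z_t$. (ii) Both $W$ and $Q$ are block diagonal with blocks $G_1,\dots,G_{n_c}$. (iii) It holds that*
$$
\widehat W=\frac1{p^2}\sum_\tau\frac1{T_\tau^2}\sum_{t,u\in I_\tau}\operatorname{tr}(Y_t^\top Y_u)\,Y_{t+\tau}^\top Y_{u+\tau}.\tag{1}
$$

Part (i) follows from $Y_t=Z_t\widehat\Sigma_z^{-1/2}A_*^\top$. Part (ii) holds because $\Sigma$ and all the covariance matrices involved are block diagonal. Part (iii) follows by summing over $i$ and $j$ first.

By (i), **we take $A=A_*=I$ from now on**. The bias arises from the mean $pq\,r_{t-u}$ of the trace in (1) under population normalization.

### 2.3 A complex eigenanalysis

Let $\widehat W'$ be computed with a second maximal lag $\tau_0'\ne\tau_0$. Take unit eigenvectors $v$ of $\widehat W+\mathrm i\widehat W'$, choose their phases so that $v^\top v\ge0$, and let their real parts be the columns of $\check A_*$. The purpose is to spread the eigenvalues over the plane, where near ties are much rarer than on the line.

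The link between normal matrices and commuting symmetric pairs is classical (Bunse-Gerstner, Byers and Mehrmann, 1993). Complex eigenvalues are used for source separation by Goyal, Vempala and Xiao (2014).

## 3 Theoretical properties

Write $\|\cdot\|$ for the spectral norm and $P_G$ for the coordinate projection onto $G$. After an ordering of the eigenvectors, $\widehat P_G$ is the projection onto those indexed by $G$. Positive constants $c,C$ do not depend on $p,q,T$. Put
$$
N=pq,\qquad s=\frac1p+\frac qT,\qquad \alpha=\frac N{N+T}.
$$
Let $\Delta$ and $\Delta_T$ be the smallest distances between eigenvalues belonging to different blocks of $W$ and of $W_T$, respectively.

**Assumption 1.** The series $Z_t$ is centred, stationary and Gaussian. For a constant $M$, $\Sigma\succeq M^{-1}I$ and $\sum_h\|\operatorname{Cov}(\operatorname{vec}Z_{t+h},\operatorname{vec}Z_t)\|\le M$.

This gives $\|W\|\le C/p$ and $\|Q\|\le C$. It is stronger than the conditions of HCZY, which allow non-Gaussian data and strongly dependent rows.

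**Theorem 1.** *Let Assumption 1 hold and $q\le x\le\min(N+T,cpT)$. With probability at least $1-e^{-x}$,*
$$
\|\widehat W-W_T\|\le Cs\sqrt{\frac x{pT}} .
$$
*On the same event, if $\Delta_T>0$, the eigenvectors can be ordered so that*
$$
\max_j\|\widehat P_{G_j}-P_{G_j}\|\le\frac{Cs}{\Delta_T}\sqrt{\frac x{pT}} .
$$
*The constants depend only on $M$ and $\tau_0$.*

**Remark 1.** (i) If $T\ge Cq/\Delta$, then $\Delta_T\ge\Delta/2$ and the error is $O_P\{(p\Delta)^{-1}\sqrt{q/(pT)}\}$. When $\Delta\asymp1/p$, this needs $T\gtrsim pq$ in place of $T\gtrsim p^2q^2$.

(ii) The bias can separate blocks that $W$ cannot. Take independent entries of unit variance. Let the first column be white noise, and let the other entries have autocorrelation $1/4$ at lag $\tau_0+1$ only. Then $W=I/p$, but $\Delta_T\asymp q/T$ for the blocks $\{1\}$ and $\{2,\dots,q\}$ once $T\ge\tau_0+2$. The eigenanalysis is thus consistent with $T$ fixed whenever $q/p\to0$.

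The bias can also close a gap, so the order $pq$ in Remark 1(i) cannot be lowered.

**Theorem 2.** *Fix $\delta>0$. Let $T$ be sufficiently large, $2\le q\le T^{1/2-\delta}$ and $T\le pq$. There is a series with independent entries that satisfies Assumption 1 with $M=2$ and has $pW=\operatorname{diag}(1.02,1,\dots,1)$, for which the following holds. With probability at least $1/2$, every unit eigenvector of $\widehat W$ is at distance at least $c$ from the first coordinate vector.*

We now turn to random coefficients.

**Assumption 2.** (a) The vectors $\theta_{ij}$ are independent copies of a finite-dimensional random vector $\theta$ with a fixed law. Given them, the entries of $U_t$ are independent centred stationary Gaussian series with autocovariances $\gamma_{\theta_{ij}}(h)$. Moreover $\gamma_\theta(0)\ge M^{-1}$ and $|\gamma_\theta(h)|\le M\varrho^{|h|}$ for some $\varrho<1$.

(b) The matrix $B$ is nonrandom. For a constant $\beta$, $R=B^\top B$ satisfies $\operatorname{tr}R=p$, $\|R\|\le M$, $\|R-I\|_{\max}\to0$ and $\max_i|(R^2)_{ii}-\beta|\to0$.

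(c) As $T\to\infty$, we have $p/\log T\to\infty$, $\alpha\to\alpha_0\in[0,1]$, and $2\le q\le T^{1/2-\delta}$ for a fixed $\delta>0$.

There is no upper bound on $p$. Put $\bar\gamma(h)=\mathbb E\gamma_\theta(h)$. Since $\widehat W$ is scale invariant, we may take $\bar\gamma(0)=1$. For a random variable $Y$, write $\langle Y\rangle=\operatorname{var}Y+\beta(\mathbb EY)^2$. Define $\lambda_0=\sum_\tau\langle\gamma_\theta(\tau)\rangle$, $\lambda_1=m\sum_h\bar\gamma(h)^2$ and
$$
\begin{aligned}
\psi(\theta)={}&(1-\alpha_0)\Big[\sum_\tau\{\gamma_\theta(\tau)^2+2(\beta-1)\bar\gamma(\tau)\gamma_\theta(\tau)\}-2\lambda_0\gamma_\theta(0)\Big]\\
&+\alpha_0\Big[m\sum_h\bar\gamma(h)\gamma_\theta(h)-\lambda_1\gamma_\theta(0)\Big].
\end{aligned}
$$
This is the influence of one entry on the target eigenvalue of its column.

**Assumption 3.** There is an open ball on which the law of $\theta$ dominates a positive multiple of Lebesgue measure, $\gamma_\theta(h)$ has two continuous derivatives in $\theta$ bounded by $M\varrho^{|h|}$, and $\psi$ is not constant.

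Let $\sigma^2=\operatorname{var}\psi(\theta)$. To define the noise level, write $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$ and $\Omega_{j,h}=B\operatorname{diag}_i\{\gamma_{\theta_{ij}}(h)\}B^\top$, and set
$$
\begin{aligned}
\lambda_2&=(1-\alpha_0)\Big\{\lambda_0+\beta\sum_\tau\bar\gamma(\tau)^2\Big\}+\alpha_0\lambda_1,\\
F_h&=\alpha_0m\bar\gamma(h)I+(1-\alpha_0)(\Omega_{1,h}+\Omega_{2,h})1_{|h|\le\tau_0}-\lambda_2I\,1_{h=0},\\
\nu^2&=\sum_{h_1+\dots+h_4=0}\mathbb E\,\overline{\operatorname{tr}}(F_{h_1}\Omega_{1,h_2}F_{h_3}\Omega_{2,h_4})
+\alpha_0(1-\alpha_0)\beta\sum_{\tau,\tau'}\Big\langle\sum_h\gamma_\theta(h)\bar\gamma(h+\tau-\tau')\Big\rangle .
\end{aligned}
$$
Probabilities in the next three theorems refer to both the coefficients and the data.

**Theorem 3.** *Let Assumptions 2 and 3 hold. Then $\kappa=\nu/\sigma$ stays between two positive constants for large $T$, and*
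$$
\mathbb ED=\{c_1\kappa+o(1)\}\frac{\sqrt q+1}{\sqrt T}.\tag{2}
$$
*If also $q^4=o(T)$, then*
$$
\operatorname{var}D=\{c_2+o(1)\}\frac{\mathbb ED}{q(\sqrt q-1)}.\tag{3}
$$
*Here $c_1=\sqrt2J/\pi\approx0.2768$ and $c_2=8/(3J)-4\approx0.3364$, with $J=\frac32\log(1+\sqrt2)-2^{-1/2}$.*

For orthogonal $B$, the number $\kappa$ depends only on the latent model, $\tau_0$ and $\alpha_0$.

**Remark 2.** The design of Example 1 in HCZY satisfies Assumptions 2(a), 2(b) and 3, conditionally on $B$. Its $B$ has independent uniform entries, so after rescaling (b) holds almost surely with $\beta=2$ for large $p$. Its latent entries are ARMA(1,2), with $\theta=(b,a_1,a_2)$ uniform on a union of boxes. The autocovariance $\gamma_\theta(h)$ is quadratic in $a_2$ with leading coefficient $b^{|h|}/(1-b^2)$. If $\alpha_0<1$, the coefficient of $a_2^4$ in $\psi$ is
$$
(1-\alpha_0)(1-b^2)^{-2}\sum_\tau b^{2|\tau|}>0.\tag{4}
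$$
If $\alpha_0=1$, the coefficient of $a_2^2$ is $\{m\sum_h\bar\gamma(h)b^{|h|}-\lambda_1\}/(1-b^2)$. This is not identically zero, because $\bar\gamma(2)>0$.

The measure $D$ averages over columns. To study uniform accuracy, define
$$
\mathrm{Err}_k=\min\max_G\|\widehat P_G-P_G\|,
$$
where the minimum is over all orderings of the eigenvectors and all partitions of $\{1,\dots,q\}$ into groups $G$ of size at most $k$. No rule that forms blocks of at most $k$ eigenvectors can do better than $\mathrm{Err}_k$.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and fix $k\ge1$. Then $\mathrm{Err}_k\to0$ in probability if and only if $T/q^{2+2/k}\to\infty$.*

Thus single columns need $T\gg q^4$, pairs need $T\gg q^3$, and the exponents decrease to 2. The complex eigenanalysis avoids these thresholds. Let $\psi'$ be the function $\psi$ for the lag $\tau_0'$.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $1,\psi,\psi'$ be linearly independent on the ball in Assumption 3. Then, with the minimum taken over signed permutation matrices,*
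$$
\min_\Pi\|\check A_*-\Pi\|_F=O_P\Big(q\sqrt{\frac{\log q}T}\Big).
$$

**Remark 3.** (i) By (4), the extra condition holds for the design of Example 1 whenever $\alpha_0<1$.

(ii) Theorems 2 and 4 do not contradict the theorems of HCZY, whose eigen-gap proviso fails in these cases. They show that $q=o(\sqrt T)$ alone does not make the eigenvectors uniformly consistent.

(iii) Theorems 2–5 make no claim for $q$ of order $\sqrt T$ or larger. We also do not analyze the correlation-based grouping step.

## 4 Numerical properties

We ran no new simulations. Table 1 is computed from the results for $\widehat A_*$ in Table 1 of HCZY, reading their standard errors as standard deviations over replications.

**Table 1.** Upper half: reported mean of $D$ times $\sqrt T/(\sqrt q+1)$. Lower half: standard deviation predicted by (3) from the reported mean, with the reported value in brackets, both times 1000.

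| $T$ | $(q,p)=(4,4)$ | $(4,8)$ | $(8,8)$ | $(16,16)$ | $(32,32)$ | $(100,16)$ |
|---|---|---|---|---|---|---|
| 100 | 0.45 | 0.41 | 0.45 | 0.41 | 0.34 | 0.23 |
| 500 | 0.60 | 0.55 | 0.57 | 0.59 | 0.54 | 0.43 |
| 1000 | 0.51 | 0.60 | 0.61 | 0.61 | 0.60 | 0.53 |
| 5000 | 0.49 | 0.45 | 0.63 | 0.58 | 0.62 | 0.68 |
| 100 | 107 (103) | 102 (96) | 63 (57) | 38 (31) | 22 (18) | 10 (6) |
| 500 | 83 (80) | 79 (78) | 47 (48) | 30 (32) | 19 (19) | 9 (8) |
| 1000 | 64 (62) | 69 (66) | 41 (45) | 26 (27) | 17 (18) | 8 (9) |
| 5000 | 42 (42) | 40 (39) | 28 (29) | 17 (17) | 11 (13) | 6 (8) |

For $T\ge500$ the reported means vary by a factor of eleven, while the rescaled means lie between 0.43 and 0.68. The predicted standard deviations use no fitted constant, and for $T\ge500$ they are all within 0.004 of the reported ones. Many of these settings lie outside our asymptotic regime, so the table is only an illustration.

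---

# Supplementary Material

## A Proofs

Put $\epsilon=T^{-1/2}$ and $\epsilon_0=(pT)^{-1/2}$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

Besides Wick's formula, we use three facts about a polynomial $f$ of a Gaussian vector whose covariance has bounded spectral norm. Let $r\ge2$.

- **(F1)** $\|f-\mathbb Ef\|_r\le C\sqrt r\,\big\||\nabla f|\big\|_r$ (Pisier, 1986).
- **(F2)** The total variation distance from $f$ to the normal law with the same mean and variance is at most $C\big\||\nabla f|\big\|_4\big\|\|\nabla^2f\|\big\|_4/\operatorname{var}f$ (Chatterjee, 2009, Theorem 2.2).
- **(F3)** If $f$ has degree at most four, then $\|f\|_r\le r^2\|f\|_2$ (Janson, 1997, Chapter 5).

We also use a perturbation bound.

- **(F4)** If $P,P'$ are spectral projections of symmetric matrices $H,H'$ onto sets at distance $d>0$, then $\|PP'\|\le\pi\|H-H'\|/(2d)$ (Bhatia, 1997, Chapter VII).

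Let $z_{t,j}$ be the $j$th column of $Z_t^\circ$. Define $S=(pT)^{-1}\sum_tZ_t^{\circ\top}Z_t^\circ-I$ and
$$
\mathcal M^{ab}_{jl}=\frac1{pT(N+T)}\sum_\tau\frac{T^2}{T_\tau^2}\sum_{t,u\in I_\tau}(z_{t,a}^\top z_{u,b})(z_{t+\tau,j}^\top z_{u+\tau,l}).
$$
For symmetric $K$, put $\mathcal M(K)_{jl}=\sum_{a,b}K_{ab}\mathcal M^{ab}_{jl}$, and let $\mathsf E=\mathcal M(I)-\mathbb E\mathcal M(I)$. The map $\mathcal M$ preserves the semidefinite order, since $v^\top\mathcal M(yy^\top)v$ is a sum of squares.

Let $\widehat W^\circ$ be $\widehat W$ computed from $Z_t^\circ$. By (1),
$$
\widehat W^\circ/s=(I+S)^{-1/2}\mathcal M\{(I+S)^{-1}\}(I+S)^{-1/2}.\tag{5}
$$
Also $\widehat W=O^\top\widehat W^\circ O$, where $O=(I+S)^{1/2}\Sigma^{1/2}\widehat\Sigma_z^{-1/2}$ is orthogonal. Since $\Sigma$ is well conditioned,
$$
\|O-I\|\le C\|S\|\quad\text{when }\|S\|\le1/2.\tag{6}
$$

**Lemma 1.** *Let Assumption 1 hold. Let $f$ be $v^\top\mathcal M(I)v'$, $v^\top Sv'$ or $\mathcal M^{ab}_{jl}$, where $v,v'$ are unit vectors. For $2\le r=O\{\min(N+T,pT)\}$, the $L^r$ norms of $|\nabla f|$ and $\|\nabla^2f\|$ are $O(\epsilon_0)$ and $O(\epsilon_0^2)$. For $q\le x\le\min(N+T,pT)$, we have $\|S\|+\|\mathsf E\|\le C\sqrt x\,\epsilon_0$ with probability at least $1-e^{-x}$.*

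*Proof.* Let $\mathbf Z_j$ be the $T\times p$ matrix with rows $z_{t,j}^\top$. Put $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_q)$ and $\mathbf Z_v=\sum_jv_j\mathbf Z_j$. The covariance of $\operatorname{vec}\mathbf Z$ has bounded norm. Hence the $L^r$ norms of $\|\mathbf Z\|$ and $\|\mathbf Z_v\|_F$ are $O(\sqrt{N+T+r})$ and $O(\sqrt{pT+r})$.

With $\mathbf J_\tau$ a shift matrix, $pT(N+T)\,v^\top\mathcal M(I)v'$ is a bounded combination of the traces
$$
\operatorname{tr}(\mathbf Z_v^\top\mathbf J_\tau^\top\mathbf Z\mathbf Z^\top\mathbf J_\tau\mathbf Z_{v'}).
$$
Differentiating one factor at a time bounds the gradient of each trace by $C\|\mathbf Z\|^2(\|\mathbf Z_v\|_F+\|\mathbf Z_{v'}\|_F)$ and its Hessian by $C\|\mathbf Z\|^2$. Hölder's inequality gives the first claim. The argument for $\mathcal M^{ab}_{jl}$ is the same, and that for $S$ is immediate.

The second claim follows from (F1) with $r=Cx$, Markov's inequality and a $1/4$-net of the unit sphere of size at most $9^q$. ∎

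**Proof of Theorem 1.** Let $x_t=\operatorname{vec}Z_t^\circ$, with autocovariances $\Gamma_h$. The mean of $(x_t^\top x_u)\,v^\top Z_{t+\tau}^{\circ\top}Z_{u+\tau}^\circ v$ is a sum over three pairings. Pairing $t$ with $t+\tau$ yields $W$, and pairing $t$ with $u$ yields $(q/T)Q$. The third pairing is bounded by $p\|\Gamma_{u-t+\tau}\|\|\Gamma_{u-t-\tau}\|$, whose sum over $t,u$ is $O(pT)$. Therefore
$$
\|\mathbb E\mathcal M(I)-W_T/s\|\le C/(N+T)\le C\epsilon_0 .
$$
On the event of Lemma 1, $\|S\|\le1/2$ if $c$ is small. Then $\mathcal M\{(I+S)^{-1}\}$ lies between $(1\pm2\|S\|)\mathcal M(I)$, and (5) gives
$$
\|\widehat W^\circ/s-\mathbb E\mathcal M(I)\|\le C\sqrt x\,\epsilon_0.\tag{7}
$$
Together with (6), this proves the first bound. If $\|\widehat W-W_T\|<\Delta_T/4$, the second follows from Weyl's inequality and (F4). Otherwise it is trivial. ∎

From now on the columns are independent, conditionally on any random coefficients. The autocovariances $\Gamma_{j,h}$ of $z_{t,j}$ are symmetric and satisfy $\|\Gamma_{j,h}\|\le C\varrho^{|h|}$. With $\rho_{h,j}=\overline{\operatorname{tr}}\,\Gamma_{j,h}$, the three pairings give
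$$
\mathbb E\mathcal M^{ab}_{jl}=1_{a=b,\,j=l}\,\frac\alpha q\sum_h\omega_h\rho_{h,a}\rho_{h,j}
+1_{a=j,\,b=l}\,(1-\alpha)\sum_\tau\overline{\operatorname{tr}}(\Gamma_{j,\tau}\Gamma_{l,\tau})+1_{a=l,\,b=j}\,\iota_{jl}.\tag{8}
$$
Here $(N+T)\iota_{jl}$ is a sum of the terms $\overline{\operatorname{tr}}(\Gamma_{j,h-\tau}\Gamma_{l,h+\tau})$ with bounded weights. In particular $\sum_{a,b}|\mathbb E\mathcal M^{ab}_{jl}|\le C$, and $\mathbb E\mathcal M(I)$ is a diagonal matrix $\operatorname{diag}(\mu_j)$.

Define $\Xi$ and its linearization $\Xi^0$ by
$$
\widehat W^\circ/s=\operatorname{diag}(\mu_j)+\epsilon_0\Xi,\qquad
\epsilon_0\Xi^0_{jl}=\mathsf E_{jl}-\frac{\mu_j+\mu_l}2S_{jl}-\sum_{a,b}S_{ab}\,\mathbb E\mathcal M^{ab}_{jl}.
$$
In (8), in these definitions and in the next lemma, expectations are conditional on the coefficients.

**Lemma 2.** *Let $T\to\infty$ and $q\le T^{1/2-\delta}$. The following hold uniformly.*

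*(i) The entries of $\Xi^0$ have bounded moments of every fixed order. With probability $1-O(T^{-10})$,*
$$
\|\Xi\|_{\max}\le C\sqrt{\log T},\qquad \|\Xi-\Xi^0\|_{\max}\le CT^{-\delta}\log^3T,\qquad \|O-I\|\le C\epsilon_0\sqrt{q+\log T}.
$$

*(ii) For $j\ne l$, put*
$$
F^{jl}_h=\alpha mr_hI+(1-\alpha)(\Gamma_{j,h}+\Gamma_{l,h})1_{|h|\le\tau_0}
-\Big\{\frac{\mu_j+\mu_l}2+(1-\alpha)\sum_\tau\overline{\operatorname{tr}}(\Gamma_{j,\tau}\Gamma_{l,\tau})\Big\}I\,1_{h=0}.
$$
*Then $\Xi^0_{jl}$ is the sum of a second and a fourth Wiener chaos. Up to $o(1)$, their variances are*
$$
\sum_{h_1+\dots+h_4=0}\overline{\operatorname{tr}}(F^{jl}_{h_1}\Gamma_{j,h_2}F^{jl}_{h_3}\Gamma_{l,h_4}),\tag{9}
$$
$$
\frac{\alpha(1-\alpha)}q\sum_{a,\tau,\tau',h,h'}\overline{\operatorname{tr}}(\Gamma_{a,h}\Gamma_{a,h'})\,\overline{\operatorname{tr}}(\Gamma_{j,h+\tau-\tau'}\Gamma_{l,h'+\tau-\tau'}).\tag{10}
$$
*If its variance is bounded below, $\Xi^0_{jl}$ is within $O(\epsilon_0)$ of a centred normal law in total variation.*

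*Proof.* (i) Lemma 1 and (F1) give the moment bounds. They also give, with the stated probability,
$$
\|S\|_{\max}+\|\mathsf E\|_{\max}\le C\epsilon_0\sqrt{\log T},\qquad \|S\|+\|\mathsf E\|\le C\epsilon_0\sqrt{q+\log T}.
$$
Expand (5) to first order. As $\mathcal M$ preserves order, the remainder has norm $O\{\epsilon_0^2(q+\log T)\}=O(\epsilon_0T^{-\delta}\log T)$. It remains to replace $\mathcal M^{ab}_{jl}$ by its mean in $\mathcal M(S)_{jl}$.

Suppose $a\ne b$ and $a,b\notin\{j,l\}$. Given $\mathbf Z_j$ and $\mathbf Z_l$, the variable $\mathcal M^{ab}_{jl}$ is a bilinear form in the independent matrices $\mathbf Z_a,\mathbf Z_b$. Since $\mathbb E\|\mathbf Z_l\mathbf Z_j^\top\|_F^2\le C(pT^2+p^2T)$,
$$
\|\mathcal M^{ab}_{jl}\|_2\le\frac{C\sqrt{p(pT^2+p^2T)}}{pT(N+T)}\le C\Big(\frac1T+\frac{\epsilon_0}q\Big).
$$
There are at most $5q$ other pairs $(a,b)$, and each has standard deviation $O(\epsilon_0)$ by Lemma 1. Hence
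$$
\sum_{a,b}\|\mathcal M^{ab}_{jl}-\mathbb E\mathcal M^{ab}_{jl}\|_2\le C(q^2/T+q\epsilon_0)\le CT^{-\delta}.
$$
Apply (F3) with $r=C\log T$, take a union bound over $j,l$, and multiply by $\|S\|_{\max}$. The bound on $O$ is (6).

(ii) Expand $(x_t^\top x_u)(z_{t+\tau,j}^\top z_{u+\tau,l})$ in Wick products. There are five nonzero single contractions.

- Contracting $x_t$ with $x_u$ gives the term $\alpha mr_hI$ in $F^{jl}_h$.
- Contracting $x_t$ with $z_{t+\tau,j}$, or $x_u$ with $z_{u+\tau,l}$, gives the terms in $\Gamma_{j,h}$ and $\Gamma_{l,h}$.
- The two crossed contractions give bilinear forms whose coefficient matrices, before normalization, have squared Frobenius norm $O(pT)$. They contribute $O\{1/(N+T)\}$ to $\Xi^0_{jl}$ in $L^2$.

The last term of $F_h^{jl}$ comes from $S_{jl}$ and (8). Boundary effects in time are $O(T^{-1/2})$ in $L^2$. So the second chaos is $\epsilon_0\sum_{t,u}z_{t,j}^\top F^{jl}_{t-u}z_{u,l}$ up to $o(1)$ in $L^2$, which gives (9).

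The variance of the fourth chaos is $\{pT(N+T)^2\}^{-1}$ times a sum over matchings of the four factors with those of a copy indexed by $t',u',\tau'$. Matching $(x_t,x_u)$ with $(x_{t'},x_{u'})$ gives (10). Matching it with $(x_{u'},x_{t'})$ links all four times and gives a sum of order $p^2qT$. Matching both $x$ factors with $z$ factors gives zero, since $j\ne l$. Every other matching produces a single trace and a sum of order $pT^2$. After normalization, these other terms are $O(1/T)$.

The last assertion follows from Lemma 1 and (F2). ∎

**Proof of Theorem 2.** Take $B=I$, unit variances and $h_*=\tau_0+1$. Give the entries of column 1 autocorrelation $0.1$ at lag 1 and $b\in[0,1/4]$ at lag $h_*$. Give the other entries autocorrelation $1/4$ at lag $h_*$ only. The Fourier series of these autocovariances are at least $0.3$, so the processes exist. Assumption 1 holds, $\Sigma=I$, and $W$ is as stated.

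We have $\mu_2=\dots=\mu_q$, $r_{h_*}=1/4+(b-1/4)/q\ge1/8$, and
$$
\mu_1-\mu_2=0.02(1-\alpha)+2\alpha\{0.01\,\omega_1/q+\omega_{h_*}r_{h_*}(b-1/4)\}+O\{1/(N+T)\}.
$$
At $b=1/4$ this is at least $(0.02T-C)/(N+T)>0$. At $b=0$ it is negative, since $\alpha\ge1/2$ and $m\ge3$. By continuity we can choose $b$ with $\mu_1=\mu_2$. Then $\widehat W$ and $\Xi$ have the same eigenvectors, and by (7), $\|\Xi\|\le C\sqrt q$ with probability at least $0.9$.

By Parseval's identity, (9) for the pair $(1,l)$ is at least $0.09(\alpha mr_{h_*})^2$. Lemma 2 then gives $\mathbb P(|\Xi_{1l}|\le c)\le0.1$ for small $c$. By Markov's inequality, with probability at least $0.8$ at least half of these entries exceed $c$ in modulus.

On both events, any unit eigenvector $v$ of $\Xi$ with eigenvalue $\lambda$ satisfies
$$
c\sqrt{(q-1)/2}\le|(\Xi-\lambda)e_1|\le2\|\Xi\|\,|v-e_1|\le C\sqrt q\,|v-e_1|. \qquad∎
$$

Now let Assumptions 2 and 3 hold. Put $g_j=\sqrt p\{\mu_j-\alpha\sum_h\omega_hr_h\bar\gamma(h)\}$. By (8),
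$$
g_j=\sqrt p\Big[(1-\alpha)\sum_\tau\overline{\operatorname{tr}}\,\Gamma_{j,\tau}^2+\alpha\sum_h\omega_hr_h\{\rho_{h,j}-\bar\gamma(h)\}+\iota_{jj}\Big],\qquad
\Gamma_{j,h}=\frac{\Omega_{j,h}}{\overline{\operatorname{tr}}\,\Omega_{j,0}}.\tag{11}
$$
The eigenvectors of $\widehat W^\circ$ are those of
$$
H=\operatorname{diag}(g_j)+\epsilon\,\Xi .
$$
We need the law of the $g_j$ at scale $\epsilon$, which may be far smaller than $p^{-1/2}$.

**Lemma 3.** *The coefficients can be generated from auxiliary variables, independent of the Gaussian noise, so that the following hold. There is an event $\mathcal G$ determined by these variables, symmetric in the columns, with probability $1-O(T^{-10})$. For fixed $n$ and large $T$:*

*(i) If $j_1,\dots,j_n$ are distinct and none of $l_1,\dots,l_n$ is among them, the law of $(g_{j_i}-g_{l_i})_{i\le n}$ restricted to $\mathcal G$ has density at most $C_n$.*

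*(ii) There are a $\sigma$-field $\mathcal F_n$ and a bounded $\mathcal F_n$-measurable variable $f_n$ such that the conditional density of $(g_j-g_1)_{2\le j\le n}$, restricted to $\mathcal G$, is bounded and equals $f_n+o_P(1)$ uniformly on neighbourhoods shrinking to zero. Moreover $\mathbb Ef_n$ has a positive limit, and $\mathbb Ef_2\to1/(2\sigma\sqrt\pi)$.*

*(iii) On $\mathcal G$, the conditional variance of $\Xi^0_{jl}$ is $\nu^2+o(1)$ for $j\ne l$. There is a matrix $\Xi^*$, independent of the auxiliary variables given $\mathcal F_n$, whose entries differ from those of $\Xi^0$ by $o(1)$ in conditional $L^2$, uniformly on $\mathcal G$.*

*(iv) $c\le\nu\le C$.*

*Proof.* We use a splitting of Nummelin's type. Choose a small cube in the ball of Assumption 3, with side $a$, and a signed coordinate direction $e$ such that $\partial_e\psi>0$ on the cube. The law of $\theta$ has the uniform law on this cube as a mixture component. So we may write
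$$
\theta_{ij}=\vartheta_{ij}+\chi_{ij}\,a\,\Phi(\xi_{ij})\,e .
$$
Here $\Phi$ is the standard normal distribution function, the triples $(\vartheta_{ij},\chi_{ij},\xi_{ij})$ are i.i.d., $\chi_{ij}\in\{0,1\}$ has positive mean, and $\xi_{ij}\sim N(0,1)$ is independent of $(\vartheta_{ij},\chi_{ij})$.

Put $\zeta_j=p^{-1/2}\sum_i\xi_{ij}$. The $\zeta_j$ are independent standard normal variables. They are independent of the $\sigma$-field $\mathcal F$ generated by all $\vartheta_{ij}$, $\chi_{ij}$ and $\xi_{ij}-\zeta_j/\sqrt p$. Given $\mathcal F$, regard the coefficients as functions of $\zeta$, and let $\dot\Omega_{j,h}=\sqrt p\,\partial\Omega_{j,h}/\partial\zeta_j$.

Choose $\eta\to0$ with $p\eta^2/\log T\to\infty$. Consider the normalized traces of products of at most four matrices $\Omega_{j,h}$ or $\dot\Omega_{j,h}$ with $|h|\le\log T$. Changing one triple changes each factor by a bounded matrix of rank at most one, and so changes the trace by $O(1/p)$. By the bounded differences inequality, with probability $1-O(T^{-10})$ all these traces are within $\eta$ of their means.

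Moving $\zeta$ within the cube $\mathcal C=[-\eta\sqrt p,\eta\sqrt p]^q$ changes the traces by $O(\eta)$. Let $\mathcal G$ be the event that $\zeta\in\mathcal C$ and that all the traces, evaluated at $\zeta=0$, are within $C\eta$ of their means. It has the required probability, and on it the traces are within $O(\eta)$ of their means throughout $\mathcal C$. Longer lags are negligible by geometric decay.

(i) We have $\overline{\operatorname{tr}}\,\Omega_{j,h}=p^{-1}\sum_iR_{ii}\gamma_{\theta_{ij}}(h)$ and
$$
\overline{\operatorname{tr}}(\Omega_{j,h}\Omega_{l,h'})=p^{-1}\sum_{i,i'}R_{ii'}^2\gamma_{\theta_{ij}}(h)\gamma_{\theta_{i'l}}(h').\tag{12}
$$
Differentiate (11), replace the traces by their means, and use Assumption 2(b). The derivative of $r_h$ is multiplied by $\rho_{h,j}-\bar\gamma(h)=o(1)$, and the contribution of $\iota_{jj}$ is $O\{1/(N+T)\}$. Thus, uniformly on $\mathcal C$,
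$$
\partial g_j/\partial\zeta_l=a_01_{j=l}+o(1),\qquad a_0=\mathbb E\{\chi a\Phi'(\xi)\partial_e\psi(\theta)\}>0.\tag{13}
$$
With everything else fixed, the map $(\zeta_{j_i})\mapsto(g_{j_i}-g_{l_i})$ has derivative $a_0I+o(1)$ on a convex set. It is therefore injective, with Jacobian bounded below. This proves (i).

(ii) For $j=l$, the degenerate part of the Hoeffding decomposition of (12) has variance at most $Cp^{-2}\sum_{i\ne i'}R_{ii'}^4=o(1/p)$. Linearizing (11) therefore gives
$$
g_j-g_1=p^{-1/2}\sum_i\{\psi(\theta_{ij})-\psi(\theta_{i1})\}+o_P(1).
$$
So $y=(g_j-g_1)_{2\le j\le n}$ converges in law to the corresponding differences of independent $N(0,\sigma^2)$ variables.

Let $\mathcal F_n$ be generated by $\mathcal F$ and all the $\zeta_j$ except $\zeta'=(\zeta_2,\dots,\zeta_n)$. Let $y^0$ be the value of $y$ at $\zeta'=0$. By (13), $y=y^0+a_0\zeta'+o(1)|\zeta'|$ on $\mathcal G$. Since $y^0$ is independent of $\zeta'$, characteristic functions show that $y^0$ converges in law.

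A change of variables gives the claim with $f_n=\prod_ja_0^{-1}\Phi'(y^0_j/a_0)$. Its mean is the density of $y^0+a_0\zeta'$ at zero, which converges to the density of the Gaussian limit at zero.

(iii) Replacing the traces in (9) and (10) by their means gives $\nu^2+o(1)$. Generate $\operatorname{vec}\mathbf Z$ by applying the square root of its covariance to a standard normal vector. Let $\Xi^*$ be the value of $\Xi^0$ at $\zeta=0$ for the same vector.

On $\mathcal G$, the two covariances differ by $O(\eta)$ in norm, so their square roots differ by $O(\sqrt\eta)$. Replace one factor at a time in the traces of Lemma 1 and apply (F1). This shows that $\mathsf E_{jl}$ and $S_{jl}$ change by $O(\sqrt\eta\,\epsilon_0)$ in $L^2$. By (8), the coefficients in the definition of $\Xi^0_{jl}$ change by $o(1)$ in $\ell_1$.

(iv) The upper bound is clear, and the second term of $\nu^2$ is nonnegative. Let a tilde denote a Fourier series, and let $\int$ average over frequencies. The first term is
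$$
\int\frac1p\sum_{i,i'}\mathbb E\big\{\tilde\gamma_{\theta_{i1}}\tilde\gamma_{\theta_{i'2}}(B^\top\tilde FB)_{ii'}^2\big\}.
$$
Keep only $i=i'$. By Assumption 2(b), $(B^\top\tilde FB)_{ii}$ is within $o(1)$ in $L^2$ of the Fourier series with coefficients
$$
\alpha_0m\bar\gamma(h)+(1-\alpha_0)\{\gamma_{\theta_{i1}}(h)+\gamma_{\theta_{i2}}(h)+2(\beta-1)\bar\gamma(h)\}1_{|h|\le\tau_0}-\lambda_21_{h=0}.
$$
Each $\tilde\gamma_\theta$ is analytic and positive almost everywhere. So $\liminf\nu=0$ would force all these coefficients to vanish almost surely.

If $\alpha_0<1$, then $\gamma_\theta(h)$ would be nonrandom for $|h|\le\tau_0$, and $\alpha_0\bar\gamma(h)$ would vanish for $|h|>\tau_0$. If $\alpha_0=1$, then $\bar\gamma(h)$ would vanish for $h\ne0$. In both cases $\psi$ would be almost surely constant, contrary to Assumption 3. ∎

Put $L=T^{\delta/(6k+6)}$ and $w=\epsilon L^5$, with $k=1$ for Theorems 3 and 5. Note that $q\epsilon\le L^{-6k-6}$. The diameter of an index set will mean that of the corresponding $g_j$.

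By Lemma 3(i), the expected number of $n$-sets of diameter at most $1/q$ on $\mathcal G$ is at most $C_nq$. So the probability that some interval of length $1/q$ contains more than $L$ of the $g_j$ is at most $C_nqL^{-n}+O(T^{-10})$. For $n$ large and fixed, this is $O(T^{-10})$.

Let $\mathcal E$ be the event that there is no such interval, that $\mathcal G$ holds, and that the bounds in Lemma 2(i) hold. Then $\mathbb P(\mathcal E^c)=O(T^{-10})$, and $\|\Xi\|_{\max}\le L$ on $\mathcal E$. Link $j$ and $l$ when $|g_j-g_l|\le w$, and call the connected components *clusters*.

**Lemma 4.** *On $\mathcal E$ and for large $T$, each cluster $G$ has at most $L$ elements. The eigenvectors of $H$ can be assigned to clusters, $|G|$ of them to $G$, so that each assigned unit eigenpair $(\lambda,v)$ satisfies*
$$
|v_{G^c}|_1\le10L^{-5/2},\qquad |(H_{GG}-\lambda)v_G|\le10\epsilon/L.\tag{14}
$$
*The sum of $|v_{G^c}|^2$ over all eigenvectors is at most*
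$$
\mathcal L=16\epsilon^2L^4\sum_{j,l:\,|g_j-g_l|>w}(g_j-g_l)^{-2}.
$$

*Proof.* The size bound holds because $Lw\le1/q$. The eigenvalue equation gives
$$
|v_l|\,|g_l-\lambda|\le\epsilon L|v|_1.\tag{15}
$$
Let $\mathcal J=\{j:|g_j-\lambda|\le w/2\}$. Dividing the line into intervals of length $1/q$ gives
$$
\sum_{l\notin\mathcal J}|g_l-\lambda|^{-1}\le4L/w+2Lq(1+\log q)\le5L/w .
$$
Hence $|v_{\mathcal J^c}|_1\le5L^{-3}|v|_1$. So $\mathcal J$ is nonempty, it lies in one cluster $G$, and $|v|_1\le2\sqrt L$. This gives the first bound in (14). The second follows from $(H_{GG}-\lambda)v_G=-\epsilon\,\Xi_{GG^c}v_{G^c}$.

The same argument applies with $u\Xi$ in place of $\Xi$, for $0\le u\le1$. The eigenvalues thus stay in $\bigcup_j[g_j-w/2,g_j+w/2]$, whose components correspond to the clusters. By continuity, $G$ receives exactly $|G|$ of them.

Finally, for $j\in\mathcal J$ and $l\notin G$ we have $|g_l-\lambda|\ge|g_l-g_j|/2$. Insert this in (15) and sum, noting that each $j$ is used by at most $L$ eigenvectors. ∎

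**Proof of Theorem 3.** Consider a symmetric $2\times2$ matrix with diagonal difference $x$ and off-diagonal entry $y$. Up to signs and order, its eigenvectors are the coordinate axes turned by an angle $\varphi\in[0,\pi/4]$ with $\tan2\varphi=2|y|/|x|$. Put $\ell(x,y)=\sec\varphi-1$. Then $\ell$ is bounded, is uniformly continuous away from the origin, and is at most $Cy^2/x^2$.

Substituting $x=|y|(u^{-1}-u)$ with $u=\tan\varphi$ gives, for $r=1,2$,
$$
\int_{\mathbb R}\ell(x,y)^r\,dx=2|y|J_r,\qquad J_r=\int_0^1(\sqrt{1+u^2}-1)^r(1+u^{-2})\,du.\tag{16}
$$
Elementary integration yields $J_1=J$ and $J_2=4/3-2J$.

*Step 1: reduction to pairs.* Put $\mathcal D=2q(\sqrt q-1)D$. As $D\le1$, the event $\mathcal E^c$ is negligible, and we work on $\mathcal E$. Let $V$ be the eigenvector matrix of $H$, ordered by clusters. Let $\mathcal L_G=\sum|v_{G^c}|^2$, summed over the eigenvectors assigned to $G$. Then
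$$
\|V_{GG}^\top V_{GG}-I\|\le\mathcal L_G\le100L^{-4}.
$$
Hence every row and column of $V_{GG}$ has an entry of modulus at least $1/(2\sqrt L)$, and a singleton contributes $O(\mathcal L_G)$ to $\mathcal D$.

If $|G|=2$, then $V_{GG}$ is within $O(\mathcal L_G)$ of an orthogonal matrix with first column $v_G/|v_G|$. By (14) and Lemma 2(i), this column is an exact eigenvector of a symmetric matrix
$$
\operatorname{diag}(g_G)/\epsilon+\Xi^0_{GG}+o(1).
$$
Let $\ell_G$ be its value of $\sec\varphi-1$. Put $\ell_G=0$ off $\mathcal E$, and also for pairs that are not clusters. Allowing for the rotation $O$, we get
$$
\mathcal D=4\sum_{|G|=2}\ell_G+\mathcal R,\qquad |\mathcal R|\le C(\mathcal L+\sqrt L\,n_3+q\|O-I\|),
$$
where $n_3$ counts the triples of diameter at most $2w$.

By Lemma 3(i), $\mathbb E\mathcal L\le Cq^2\epsilon/L$ and $\mathbb En_3\le Cq^3w^2\le Cq^2\epsilon/L^2$. Also $\|O-I\|=o(\sqrt q\,\epsilon)$, because $p/\log T\to\infty$. So $\mathbb E|\mathcal R|=o(q^2\epsilon)$.

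*Step 2: one pair.* Let $G=\{1,2\}$ and $x=(g_1-g_2)/\epsilon$. We have
$$
\ell_G\le C(1+\|\Xi^0_{GG}\|)^2\min(1,x^{-2}).\tag{17}
$$
Fix a large $K$. By Lemmas 2(i) and 3(i), the region $|x|>K$ contributes $O(\epsilon/K)$ to $\mathbb E\ell_G^r$. The probability that $|x|\le K$ while $G$ is not a cluster is $O(K\epsilon qw)=o(\epsilon)$.

Given the auxiliary variables in $\mathcal G$, the entry $\Xi^0_{12}$ is approximately $N(0,\nu^2)$, with $\nu\ge c$. It is therefore unlikely to be near zero. By uniform continuity and Lemma 3(iii), on $|x|\le K$ we may replace $\ell_G$ by $\ell(x+\Xi^*_{11}-\Xi^*_{22},\Xi^*_{12})$ at a cost of $o(\epsilon)$.

Given $\mathcal F_2$, the variable $x$ is independent of $\Xi^*$ and has density $\epsilon\{f_2+o_P(1)\}$ on $[-K,K]$. Integrate over $x$ and let $K\to\infty$. Translation invariance removes $\Xi^*_{11}-\Xi^*_{22}$, and (16) gives
$$
\frac{\mathbb E\ell_G^r}\epsilon=\frac1{2\sigma\sqrt\pi}\cdot2J_r\cdot\nu\sqrt{\frac2\pi}+o(1)=\frac{\sqrt2J_r}\pi\kappa+o(1).\tag{18}
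$$
Since $4\binom q2/\{2q(\sqrt q-1)\}=\sqrt q+1$, this proves (2).

*Step 3: the variance.* Now suppose $q^2\epsilon\to0$. Lemma 3(i) gives
$$
\mathbb E\mathcal L^2\le C\epsilon^4L^8(q^2w^{-3}+q^4w^{-2}),\qquad \mathbb En_3^2\le C(q^3w^2+q^6w^4).
$$
Hence $\mathbb E\mathcal R^2=o(q^2\epsilon)$. For distinct pairs $G,G'$, (17) and Lemma 3(i) give $\mathbb E\ell_G\ell_{G'}\le C\epsilon^2$. The cross terms and $(\mathbb E\mathcal D)^2$ are thus $O(q^4\epsilon^2)=o(q^2\epsilon)$.

It follows that $\operatorname{var}\mathcal D\sim16\binom q2\mathbb E\ell_G^2$. By (18), $\operatorname{var}\mathcal D/\mathbb E\mathcal D\to4J_2/J_1$. Since $2J_2/J_1=c_2$, this is (3). ∎

**Proof of Theorem 4.** Put $\Lambda=q^{k+1}\epsilon^k$. The stated condition is $\Lambda\to0$. As $\|O-I\|\to0$ on $\mathcal E$, we may work with $H$. By (14), $\|\widehat P_G-P_G\|=o(1)$ uniformly over clusters.

*Sufficiency.* Let $\Lambda\to0$. A cluster with more than $k+1$ elements occurs on $\mathcal E$ with probability at most $Cq^{k+2}w^{k+1}=C\Lambda q\epsilon L^{5k+5}\to0$. It remains to split the clusters of size $k+1$.

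Choose $K\to\infty$ with $K^k\Lambda\to0$. Call a $(k+1)$-set $G$ *tight* if its diameter is at most $K\epsilon(1+\|\Xi^0_{GG}\|)$. Given the coefficients, this has probability at most $C\min\{1,(K\epsilon/\operatorname{diam}G)^{k+1}\}$. By Lemma 3(i), its probability on $\mathcal G$ is $O\{(K\epsilon)^k\}$. So with probability tending to one, no set is tight.

A cluster of size $k+1$ that is not tight has two nonempty parts separated by at least $K\epsilon(1+\|\Xi^0_{GG}\|)/k$. By (14), each of its eigenvectors satisfies
$$
|\{\operatorname{diag}(g_G)-\lambda\}v_G|\le\epsilon(1+\|\Xi^0_{GG}\|).
$$
It therefore has norm at most $2k/K$ on the part farther from $\lambda$. By orthonormality, each part receives as many eigenvectors as it has elements. Hence $\mathrm{Err}_k\to0$ in probability.

*Necessity.* Let $\Lambda\ge c$ along a subsequence, and fix a large $K$. On $\mathcal G$, let $n_*$ count the clusters $G$ of size $k+1$ such that
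$$
\operatorname{diam}G\le\epsilon,\qquad \|\Xi^0_{GG}\|\le K,\qquad |\Xi^0_{jl}|\ge1/K\ \text{ for all distinct }j,l\in G,
$$
and put $n_*=0$ off $\mathcal G$.

For a given set, the first condition has probability at least $c\epsilon^k$ by Lemma 3(ii). The probability that it holds while the set is not a cluster is $O(\epsilon^kqw)=o(\epsilon^k)$. The other two conditions have conditional probability at least $1/2$, by Lemma 2 and Lemma 3(iii)–(iv). So $\mathbb En_*\ge c\Lambda$.

Lemma 3(i) and $q\epsilon\le1$ give $\mathbb En_*^2\le C(\Lambda+\Lambda^2)$. By the Cauchy–Schwarz inequality, $\mathbb P(n_*>0,\mathcal E)$ is bounded away from zero.

Take such a cluster $G$ and an index $j\in G$. By (14),
$$
\epsilon^{-1}(H-g_j)\widehat P_G=\epsilon^{-1}P_G(H-g_j)P_G+o(1),
$$
and the right side has norm at most $K+1+o(1)$. In a partition attaining $\mathrm{Err}_k$, some group $G'$ meets $G$ in a proper nonempty subset. The product of $\widehat P_G$ and the eigenprojection matched to $G'$ commutes with the left side. This product is within $\mathrm{Err}_k+o(1)$ of $P_{G\cap G'}$.

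The commutator of $P_{G\cap G'}$ with the right side has an entry of modulus at least $1/K-o(1)$. Hence $\mathrm{Err}_k\ge\{2K(K+1)\}^{-1}-o(1)$ on this event. ∎

**Proof of Theorem 5.** Primes refer to the lag $\tau_0'$. By linear independence, the vectors $(\partial_e\psi,\partial_e\psi')$ span $\mathbb R^2$ as the point and the coordinate direction vary. Choose two points and directions that give a basis, and take a small cube at each.

Repeat the splitting in Lemma 3 with these two mixture components. Each column now has two independent normal coordinates in place of $\zeta_j$. As in (13), the derivative of $(g_1-g_2,g_1'-g_2')$ with respect to the two coordinates of column 1 converges uniformly to an invertible matrix. Put $y_j=g_j+\mathrm ig_j'$. Then $y_1-y_2$ has a bounded planar density on an event of probability $1-O(T^{-10})$, which we include in $\mathcal E$. For fixed small $a>0$,
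$$
\mathbb P\Big(\min_{j\ne l}|y_j-y_l|<a/q\Big)\le Ca^2+o(1).
$$
We work outside this event, on $\mathcal E$, and with the bounds of Lemma 2(i) for both lags.

Up to the common rotation $O$, the relevant eigenvectors are those of $\operatorname{diag}(y_j)+\epsilon(\Xi+\mathrm i\Xi')$. For a unit eigenpair $(\lambda,v)$, the set $\mathcal J=\{j:|y_j-\lambda|\le a/(3q)\}$ has at most one element. The spacing of the real parts gives $\sum_{l\notin\mathcal J}|y_l-\lambda|^{-1}\le L^2q$ for large $T$. As in (15),
$$
|v_{\mathcal J^c}|_1\le q\epsilon L^3|v|_1\le L^{-9}|v|_1 .
$$
So $\mathcal J=\{j\}$ for some $j$. By the continuity argument of Lemma 4, each $j$ corresponds to exactly one eigenvalue, which is simple.

Returning to the eigenvalue equation, we get
$$
|v_l|\le\frac{2\epsilon(1+|\Xi^0_{lj}|+|\Xi'^0_{lj}|)}{|y_l-y_j|},\qquad l\ne j.
$$
Square this and sum over $j$ and $l$. The conditional moments of the numerator are bounded, so on our event the expectation of the sum is at most
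$$
Cq^2\epsilon^2\Big(1+\int_{a/q}^1\frac{dr}r\Big)=O(q^2\epsilon^2\log q).
$$
The choice $v^\top v\ge0$ gives $v_j=\pm1+O(\sum_{l\ne j}|v_l|^2)$, and taking real parts cannot increase the error. The rotation adds $\|O-I\|_F\le\sqrt q\,\|O-I\|=o(q\epsilon)$. Since $a$ is arbitrary, the theorem follows. ∎
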